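# The Implicit Bias of Mirror Descent on Multiclass Nonseparable Data: Reshuffling Keeps the Max-Margin Direction, Sampling with Replacement Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, any fixed positive momentum gives mini-batch normalized mirror descent (NMD) the implicit bias of its full-batch version. We show that on nonseparable data the outcome depends on how batches are drawn. We consider linear classifiers with cross entropy loss, smooth homogeneous mirror potentials, and polynomially decaying step sizes. Under random reshuffling, NMD with momentum converges to the max-margin direction of the separable part of the data whenever that part is nonempty. Under sampling with replacement, we find the exact limit on every nonseparable dataset, provided that sample gradients receive an arbitrarily small random rescaling. It solves a cost-sensitive margin problem in which samples outside every class overlap need a margin $1/\kappa$ times larger. The factor $\kappa$ is explicit and does not depend on the size of the rescaling. It is below one exactly when the momentum parameter is smaller than the probability that a batch avoids all overlapping samples. For Euclidean NMD on a class of datasets with orthogonal overlapping inputs, we prove the same law without rescaling. Hence no fixed momentum and batch size preserve the max-margin direction on all multiclass data.

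## 1 Introduction

On linearly separable data, gradient descent (GD) with logistic loss selects the Euclidean max-margin direction (Soudry et al., 2018). Mirror descent selects the max-margin direction of its potential (Sun et al., 2023). Normalizing the updates speeds up this convergence, but makes the limit sensitive to mini-batch sampling (Li et al., 2026). Anonymous (2027) recently showed that momentum removes this sensitivity. For every momentum parameter $\beta\in(0,1)$ and every batch size, NMD converges to its full-batch direction, both under random reshuffling and under sampling with replacement.

That result assumes separability, and its authors leave nonseparable multiclass data as an open problem. With many classes, it is natural for some classes to overlap while others can be told apart. The weights then still diverge, and their direction decides how the distinguishable classes are separated. The existing analysis does not apply, because the gradients of overlapping samples never vanish and can cancel in the normalizing factor. We therefore ask:

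*Does **momentum** restore the full-batch implicit bias on **nonseparable** data?*
*If it does not, which classifier is selected instead?*

Call a sample *ambiguous* if it takes part in a class overlap, and *clean* otherwise. Section 3 gives the precise definition.

**Contributions.** All results concern linear models, smooth homogeneous potentials, polynomially decaying step sizes, and a fixed $\beta\in(0,1)$.

1. Under random reshuffling, momentum restores the full-batch direction on every dataset with a nonempty separable part. This holds for every batch size, initialization, and sequence of permutations (Theorem 1).
2. Under sampling with replacement, we determine the limit on every nonseparable dataset when sample gradients are multiplied by independent uniform factors in $[1-\varepsilon,1+\varepsilon]$, for any $\varepsilon\in(0,1)$ (Theorem 2). Clean samples need margin $1/\kappa$ and ambiguous samples need margin $1$, where
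$$\kappa=\min\left\{1,\ \frac{s\log\big(1/(1-p_{\rm amb})\big)}{\log(1/\beta)}\right\}.$$
Here $s$ is the batch size and $p_{\rm amb}$ is the probability of drawing an ambiguous sample. The direction can change only with three or more classes.
3. Without the random factors, the same law holds for Euclidean NMD when each ambiguous input is a unit vector, is orthogonal to the other inputs, and carries sufficiently many equally likely labels (Theorem 3). For every $\beta$ and $s$, this gives datasets on which the limiting margin is an arbitrarily small fraction of the maximum.

## 2 Related Work

**Implicit bias on nonseparable data.** Ji & Telgarsky (2019) split a binary dataset into a separable part and a remainder. They show that GD converges in direction to the max-margin predictor of the separable part, within the subspace that ignores the remainder. Thrampoulidis (2024) obtains a multiclass problem of the same form for next-token prediction. We use their decomposition. Ji et al. (2020) and Sun et al. (2023) relate full-gradient GD and mirror descent to regularization paths. These works do not treat normalized stochastic updates.

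**Stochasticity and momentum.** On separable data, stochastic GD keeps the Euclidean max-margin direction with or without momentum (Nacson et al., 2019; Wang et al., 2022). Mini-batches can change the bias of Adam and of steepest descent (Baek et al., 2026; Li et al., 2026). The preprint arXiv:2612.14387 studies normalized momentum mirror descent on separable data.

The closest work is Anonymous (2027). From it we take the algorithm, the view of momentum as a reweighted gradient, the use of windows that cover all samples, and the dual-norm measure of directional error. Our new steps are a confinement bound that tolerates cancellation and an analysis of rare long runs of clean batches. The confinement bound is in the spirit of the perceptron cycling theorem (Block & Levin, 1970).

**Unequal margins.** Cost-sensitive margins are usually produced deliberately by modifying the loss (Cao et al., 2019; Kini et al., 2021). Here they arise from the standard loss, through the sampling scheme.

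## 3 Preliminaries

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$, the vector of ones is $\mathbf 1$, and $\sigma$ is the softmax map. The relation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$.

**Setup.** The training set is $\{(x_i,y_i)\}_{i=1}^n\subset(\mathbb R^d\setminus\{0\})\times[k]$, with $k\ge2$. The loss of $W\in\mathbb R^{k\times d}$ on sample $i$ is $\ell_i(W)=-\log\sigma(Wx_i)_{y_i}$. For a *pair* $j=(i,l)$ with $l\ne y_i$, let
$$A_j=(e_{y_i}-e_l)x_i^\top,\qquad m_j(W)=\langle A_j,W\rangle,\qquad \sigma_j(W)=\sigma(Wx_i)_l\le e^{-m_j(W)}.$$
Then $-\nabla\ell_i(W)=\sum_{l\ne y_i}\sigma_{(i,l)}(W)A_{(i,l)}$.

**Decomposition of the data.** Let $\mathcal C=\{U:m_j(U)\ge0\text{ for all }j\}$. A pair is *tied* if $m_j$ vanishes on $\mathcal C$, and *separable* otherwise. The data are linearly separable exactly when no pair is tied. Let $\mathcal P$ be the set of separable pairs, and let
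$$\mathcal V=\{U:m_j(U)=0\text{ for all tied }j\}\supseteq\mathcal C.$$

A sample is *ambiguous* if it has a tied pair, and *clean* otherwise. A batch is ambiguous if it contains an ambiguous sample, and clean otherwise. We split $\mathcal P=\mathcal P_{\rm a}\cup\mathcal P_{\rm c}$ into the separable pairs of ambiguous and of clean samples. When $k=2$, each sample has one pair, so $\mathcal P_{\rm a}$ is empty.

**Mirror potential and maximum margin.**

**Definition 1.** A mirror potential is a function $\psi:\mathbb R^{k\times d}\to\mathbb R$ that is absolutely homogeneous of degree $L\ge2$ and is $C^2$ with positive definite Hessian away from $0$.

This class contains all potentials of Anonymous (2027, Proposition B.1), including $|W|^2$ and the smoothed entrywise and Schatten potentials. It induces the norm $\|W\|=\psi(W)^{1/L}$, its dual $\|\cdot\|_*$, and the divergence $D_\psi(U,W)=\psi(U)-\psi(W)-\langle\nabla\psi(W),U-W\rangle$.

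For $\kappa\in(0,1]$, define
$$U_\kappa=\arg\min_{U\in\mathcal V}\ \{\psi(U):m_j(U)\ge b_j\text{ for all }j\in\mathcal P\},\qquad b_j=\begin{cases}1,&j\in\mathcal P_{\rm a},\\ 1/\kappa,&j\in\mathcal P_{\rm c}.\end{cases}\tag{1}$$
The problem is feasible: for each $j\in\mathcal P$ take an element of $\mathcal C$ with $m_j>0$, then sum and rescale. The minimizer is unique by strict convexity. If $\mathcal P\neq\emptyset$, the *max-margin direction* is $\widehat W=U_1/\|U_1\|$.

**Mirror descent.** Fix $\beta\in(0,1)$, a batch size $s$, an arbitrary $W_0$, and $M_{-1}=0$. Given the batch $(i_1,\dots,i_s)$ at step $t$, NMD with momentum computes
$$M_t=\beta M_{t-1}+\frac{1-\beta}{s}\sum_{r=1}^s\xi_{t,r}\nabla\ell_{i_r}(W_t),\qquad \nabla\psi(W_{t+1})=\nabla\psi(W_t)-\eta_t\frac{M_t}{\|M_t\|_*}.\tag{2}$$
The iterate does not move if $M_t=0$.

The multipliers $\xi_{t,r}$ are uniform on $[1-\varepsilon,1+\varepsilon]$, independent of each other and of the batches. We call $\varepsilon\in[0,1)$ the *dithering level*. The choice $\varepsilon=0$ is the algorithm of Anonymous (2027). A positive $\varepsilon$ is used only to make near-exact cancellation in $M_t$ unlikely, as in smoothed analysis (Spielman & Teng, 2004).

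**Assumptions.**

**Assumption 1.** *The step sizes are $\eta_t=\eta_0\max\{1,t\}^{-a}$, with $\eta_0>0$ and $0<a\le1$.*

We write $S_T=\sum_{t<T}\eta_t$. For $a<1$, we have $\log S_T\sim(1-a)\log T$.

**Assumption 2 (sampling with replacement).** *All indices are drawn independently from a distribution $(p_1,\dots,p_n)$ with positive entries.*

**Assumption 3 (random reshuffling).** *The batch size divides $n$. In each epoch, a permutation of $[n]$ is cut into $n/s$ consecutive batches.*

Assumption 3 with $s=n$ and $\varepsilon=0$ is full-batch NMD with momentum.

## 4 Main Results

### 4.1 Implicit Bias under Random Reshuffling

Our first result makes no separability assumption. Its proof is in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold, and let $\varepsilon\in[0,1)$. For every sequence of permutations and multipliers, the margins of all tied pairs remain bounded. If $\mathcal P=\emptyset$, the iterates are bounded. Otherwise $\|W_T\|\to\infty$ and*
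$$\left\|\frac{W_T}{\|W_T\|}-\widehat W\right\|^2=\begin{cases}O\big(\log\|W_T\|/\|W_T\|\big),&L=2,\\ O\big(1/\|W_T\|\big),&L>2.\end{cases}\tag{3}$$

The limit does not depend on $s$ or $\beta$, so mini-batch and full-batch NMD select the same direction. On separable data, Theorem 1 recovers the directional convergence in Theorems 3 and 4(ii) of Anonymous (2027).

### 4.2 Implicit Bias under Sampling with Replacement

Let $p_{\rm amb}$ be the total probability of the ambiguous samples. Define
$$\chi=-s\log(1-p_{\rm amb}),\qquad \kappa=\min\left\{1,\frac{\chi}{\log(1/\beta)}\right\},\tag{4}$$
with $\chi=\infty$ if $p_{\rm amb}=1$. A batch is clean with probability $e^{-\chi}$. The proofs for this subsection are in Appendix C.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the data are not linearly separable.*

(i) *If $\varepsilon>0$, then almost surely*
$$\frac{W_T}{\log S_T}\longrightarrow U_\kappa.\tag{5}$$

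(ii) *If $\varepsilon=0$, then (5) holds almost surely on the event that $\liminf\|M_t\|_*>0$ along the steps with an ambiguous batch.*

(iii) *For every $\varepsilon\in[0,1)$, almost surely, the tied margins are bounded and $\liminf_T\|W_T\|/\log S_T\ge\|U_\kappa\|$.*

*Under Assumption 3 in place of Assumption 2, the same statements hold with $\kappa=1$.*

The limit (5) gives both the direction and the leading constant of the norm. It yields a sharp momentum threshold.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\varepsilon>0$, the data are not linearly separable, and $\mathcal P\ne\emptyset$. Then the following hold almost surely.*

(a) *If $\beta\ge(1-p_{\rm amb})^s$, or if $\mathcal P_{\rm a}=\emptyset$, then $W_T/\|W_T\|\to\widehat W$.*

(b) *Suppose that deleting either family of constraints, $\mathcal P_{\rm a}$ or $\mathcal P_{\rm c}$, changes $U_1$. If $\beta<(1-p_{\rm amb})^s$, then $W_T/\|W_T\|$ converges to a direction different from $\widehat W$.*

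**Why the two schemes differ.** The following heuristic explains (4). Ambiguous samples keep gradients of constant size, so they usually determine $\|M_t\|_*$. A separable pair with margin $m$ then receives an update of order $\eta_te^{-m}$.

After $g$ consecutive clean batches, the ambiguous part of the momentum has shrunk by $\beta^g$. Once $\beta^g\approx e^{-m}$, the clean pair with the smallest margin receives a full step. Such a run has probability $e^{-m\chi/\log(1/\beta)}$. When $\kappa<1$, these rare runs dominate, and the average update of that pair is of order $\eta_te^{-\kappa m}$.

Pairs in $\mathcal P_{\rm a}$ gain nothing from such runs, because their own samples are absent. Balancing the two rates gives the margins in (1). Under reshuffling, no clean run lasts two epochs.

**The algorithm without dithering.** The next theorem shows that the effect is not caused by the multipliers. Its data model a next-token problem in which some contexts have many equally likely continuations.

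**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, with $\psi(W)=|W|^2$ and $\varepsilon=0$. Let $\mathcal X$ be a nonempty orthonormal set of inputs. Suppose that each $x\in\mathcal X$ appears once with each label in a set $Y_x$ of size $|Y_x|>\max\{2,s/(1-\beta)\}$, and that these $|Y_x|$ samples have equal probabilities. Suppose that the remaining samples are linearly separable and orthogonal to $\mathcal X$. Then (5) holds almost surely.*

Some condition that excludes cancellation is needed for the growth law, at least under Assumption 3. Take $d=1$, $k=3$, the samples $(1,1)$ and $(1,2)$, $W_0=0$, $\psi(W)=|W|^2$, $\varepsilon=0$, and full batches. By symmetry every update is proportional to $(1,1,-2)^\top$, so $\|W_T\|=S_T/2$.

## 5 Examples

**No fixed momentum suffices.** Fix any $\beta$ and $s$, and take $k-1>\max\{2,s/(1-\beta)\}$. Let the input $(1,0)$ appear with each of the labels $1,\dots,k-1$. Let the other $n-k+1$ samples have input $(0,1)$ and label $k$, where $s$ divides $n$. Use $\psi(W)=|W|^2$ and $\varepsilon=0$. Problem (1) splits over the two columns and gives
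$$U_\kappa=(e_k-\mathbf 1/k)\,\big(-1,\ 1/\kappa\big).$$

Under reshuffling, the limiting classifier assigns a test point $(v_1,v_2)$ to class $k$ when $v_2>v_1$. Under uniform sampling with replacement, Theorem 3 gives the rule $v_2>\kappa v_1$, with $p_{\rm amb}=(k-1)/n$. Its normalized margin on $\mathcal P$ is the fraction $\sqrt{2/(1+\kappa^{-2})}$ of the maximum. This fraction tends to zero as $n\to\infty$.

**Two rare overlapping classes.** Let $k=3$. Suppose that the inputs of class 1 and the negated inputs of class 2 positively span $\mathbb R^d$. Suppose also that a hyperplane through the origin strictly separates class 3 from both. These conditions persist under small perturbations of the inputs.

The first condition forces rows 1 and 2 of every $U\in\mathcal C$ to agree. Thus classes 1 and 2 are ambiguous and class 3 is clean. For the Euclidean potential, (1) reduces to
$$\min|v|^2\quad\text{subject to}\quad\langle v,x_i\rangle\le-1\ \ (y_i\ne3),\qquad\langle v,x_i\rangle\ge1/\kappa\ \ (y_i=3),$$
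where $v$ is row 3 minus row 1. Take $s=32$, $\beta=0.9$, $p_{\rm amb}=10^{-3}$, and any positive dithering level. Then $\kappa\approx0.30$, so the frequent class is required to have about $3.3$ times the margin of the rare ones.

## 6 Conclusion

On nonseparable multiclass data, the implicit bias of NMD with momentum depends on the sampling scheme. Reshuffling keeps the max-margin direction of the separable part. With dithering, sampling with replacement selects the cost-sensitive solution (1), which can differ from it once $\beta<(1-p_{\rm amb})^s$.

Two questions remain open. Without dithering, we have determined the limit under sampling with replacement only on the event in Theorem 2(ii), which has probability one for the data in Theorem 3. We have also shown only that the tied margins are bounded, and we do not claim that they converge or minimize the loss.

# Appendix

## A Technical Foundations

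Write $\Theta_t=\nabla\psi(W_t)$ and $d_t=-M_t/\|M_t\|_*$, with $0/0=0$. Let $\mathcal F_t$ be generated by the batches and multipliers before step $t$. Positive constants $c,C$ may change from line to line and never depend on time. They are deterministic in Sections A.1 and A.2 and in all bounds on expectations and probabilities. Elsewhere they may depend on the trajectory.

### A.1 Mirror Geometry and Momentum Coefficients

By homogeneity, the eigenvalues of $\nabla^2\psi(W)$ are of order $|W|^{L-2}$. By homogeneity and compactness,
$$\int_0^1(1-v)|W+v(U-W)|^{L-2}\,dv\asymp(|U|+|W|)^{L-2}.$$
Taylor's formula therefore gives
$$D_\psi(U,W)\asymp(|U|+|W|)^{L-2}|U-W|^2.\tag{A.1}$$
In particular,
$$c|W_{t+1}-W_t|^L\le D_\psi(W_t,W_{t+1})\le\langle\Theta_{t+1}-\Theta_t,W_{t+1}-W_t\rangle\le C\eta_t|W_{t+1}-W_t|.$$
Hence $|W_{t+1}-W_t|\le\omega_t:=C\eta_t^{1/(L-1)}$. The three-point identity gives, for every $U$,
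$$D_\psi(U,W_{t+1})-D_\psi(U,W_t)\le-\eta_t\langle d_t,U-W_t\rangle+C\eta_t\omega_t.\tag{A.2}$$

Let $w_{i,u}$ be the sum of the multipliers of sample $i$ in batch $u$, divided by $s$. Unrolling (2), we obtain
$$-M_t=\sum_jh_{j,t}A_j,\qquad h_{j,t}=(1-\beta)\sum_{u\le t}\beta^{t-u}w_{i,u}\sigma_j(W_u)\quad\text{for }j=(i,l).$$
Set $H_t=\sum_{j\in\mathcal P}h_{j,t}$. The function $\log\sigma_j$ is Lipschitz, and $\omega_t$ decreases to zero. Therefore
$$|\log\sigma_j(W_t)-\log\sigma_j(W_u)|\le\Omega_{t-u},\qquad \Omega_g:=C\sum_{v<g}\omega_v=o(g).\tag{A.3}$$

**Lemma A.1.** *The following hold for every $t$ and every pair $j=(i,l)$.*

(a) $h_{j,t}\le C\sigma_j(W_t)$.

(b) *If sample $i$ occurs in one of the last $K$ batches, including batch $t$, then $h_{j,t}\ge c_K\sigma_j(W_t)$.*

(c) $cH_t\le\|M_t\|_*\le C$.

*Proof.* Part (a) follows from (A.3), $w_{i,u}\le2$, and $\sum_g\beta^ge^{\Omega_g}<\infty$. For (b), keep one term with $w_{i,u}\ge(1-\varepsilon)/s$ and use (A.3). The upper bound in (c) follows from (a). For the lower bound, $H_t\le\langle-M_t,U_1\rangle\le\|M_t\|_*\|U_1\|$. ∎

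### A.2 Confinement

**Lemma A.2.** *Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, with $|\zeta_t|\le B$. Suppose that $\mathbb E[\zeta_t\mid\mathcal F_{t-K+1}]\le0$ for a fixed $K$ and all large $t$. Then for every $\delta>0$, almost surely,*
$$\limsup_{t\to\infty}\ \sup_{T\ge t}\ \sum_{u=t}^T\eta_u(\zeta_u-\delta)\le0.$$

*Proof.* Fix a large $t$ and put $\theta=2\delta/(B^2\eta_t)$. Along each residue class modulo $K$, Hoeffding's lemma and $\eta_u\le\eta_t$ show that $\exp\big(\theta\sum_u\eta_u(\zeta_u-\delta)\big)$ is a supermartingale. By Ville's inequality, the displayed supremum exceeds $x>0$ with probability at most $Ke^{-\theta x/K}$. This is summable in $t$, so the Borel–Cantelli lemma applies. ∎

Let $\Delta_t$ be the Frobenius distance from $W_t$ to $\mathcal C$.

**Lemma A.3.** *We have $\sup_t\Delta_t<\infty$, almost surely under Assumption 2 and always under Assumption 3.*

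*Proof.* Call $t$ *$K$-covered* if every sample occurs in the last $K$ batches.

*Covered steps point toward $\mathcal C$.* The bound of Hoffman (1952) states that $\Delta_t\le C\max_j(-m_j(W_t))_+$. If $\Delta_t>0$, the pair $j$ with the smallest margin has $\sigma_j(W_t)\ge1/k$, because its competing class has the top score. Every pair satisfies $\sigma_jm_j\le1$. By Lemma A.1, for $K$-covered $t$ and every $U\in\mathcal C$,
$$\langle-M_t,U-W_t\rangle\ge-\sum_jh_{j,t}m_j(W_t)\ge c_K'\Delta_t-C.$$
Since $\|M_t\|_*\le C$, there are $R_K\ge1$ and $\gamma_K>0$ such that
$$\langle d_t,U-W_t\rangle\ge\gamma_K\Delta_t\quad\text{if $t$ is $K$-covered and }\Delta_t\ge R_K.\tag{A.4}$$
At every step, we also have $\langle d_t,U-W_t\rangle\ge-C_0|U-W_t|$, where $C_0$ depends only on $\psi$.

*A comparison of distances.* There is $C_1\ge2$, depending only on $\psi$, such that for every $R\ge1$,
$$|U-W|\le2R\ \text{ and }\ D_\psi(U,W')\le D_\psi(U,W)+R\quad\Longrightarrow\quad|U-W'|\le C_1R.\tag{A.5}$$
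Indeed, the hypotheses and (A.1) give $D_\psi(U,W')\le C(|U|+R)^{L-2}R^2$. If $|U-W'|\ge R$, then $|U|+|W'|\ge(|U|+R)/2$, and the lower bound in (A.1) gives (A.5).

*Choice of windows.* Under Assumption 2, let $K_0=n$. Let $G_t$ indicate that $t$ is $K_0$-covered, and let $J_t$ indicate that $t$ is not $K$-covered. For $t\ge K\ge K_0$, the mean of $G_t$ is a positive constant, while the mean of $J_t$ tends to zero as $K\to\infty$. Fix $K$ so that
$$\zeta_t=C_0C_1J_t-\gamma_{K_0}G_t$$
has negative mean. This variable is independent of $\mathcal F_{t-K+1}$. Under Assumption 3, take $K_0=K=2n/s$, so that $\zeta_t=-\gamma_{K_0}$ for $t\ge K$.

In both cases there is a time $t_1$ with $\omega_{t_1}\le1$ and
$$\sum_{u=t}^T\eta_u(\zeta_u+C\omega_u)\le1\quad\text{for all }T\ge t\ge t_1,\tag{A.6}$$
where $C$ is the constant in (A.2). In the first case this holds almost surely, by Lemma A.2 applied to the centered variables.

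*Excursions.* Put $R=\max\{R_{K_0},R_K,\Delta_{t_1}\}$. A maximal run of times after $t_1$ with $\Delta_t>R$ starts at some $t_0$ with $\Delta_{t_0}\le2R$. Let $U\in\mathcal C$ be nearest to $W_{t_0}$.

While the run lasts and $|U-W_t|\le C_1R$, inequalities (A.2) and (A.4) bound the increment of $D_\psi(U,W_t)$ by $R\eta_t(\zeta_t+C\omega_t)$. By (A.6), these increments sum to at most $R$. Then (A.5) gives $|U-W_{t+1}|\le C_1R$. By induction, $\Delta_t\le C_1R$ throughout the run. ∎

### A.3 The Reduced Dynamics

Fix a trajectory with $\sup_t\Delta_t<\infty$. All margins are then bounded below, and tied margins are bounded.

Let $\overline W_t$ minimize $D_\psi(U,W_t)$ over $U\in\mathcal V$. Compare it with the orthogonal projection of $W_t$ onto $\mathcal V$, which has Frobenius norm at most $|W_t|$ and lies within $\Delta_t$ of $W_t$. By (A.1),
$$|W_t-\overline W_t|\le C\Delta_t\le C,\qquad\text{and hence}\qquad\sigma_j(W_t)\asymp e^{-m_j(W_t)}\asymp e^{-m_j(\overline W_t)}.\tag{A.7}$$

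The matrix $\overline W_t$ is characterized by $\langle\nabla\psi(\overline W_t),U\rangle=\langle\Theta_t,U\rangle$ for all $U\in\mathcal V$. For $j\in\mathcal P$, define
$$\lambda_{j,t}=\frac{h_{j,t}}{\|M_t\|_*},\qquad\mu_{j,t}=\eta_t\lambda_{j,t},\qquad\mu_t=\sum_{j\in\mathcal P}\mu_{j,t},\qquad\Lambda_T=\sum_{t<T}\mu_t.$$
Lemma A.1(c) gives $\lambda_{j,t}\le C$. Tied pairs drop out when the update is tested against $\mathcal V$:
$$\langle\Theta_{t+1}-\Theta_t,U\rangle=\sum_{j\in\mathcal P}\mu_{j,t}m_j(U)\qquad(U\in\mathcal V).\tag{A.8}$$
If $\mathcal P=\emptyset$, then $\overline W_t$ is constant, $W_t$ is bounded, and $U_\kappa=0$. This proves Theorems 1 and 2 in that case. From now on, assume $\mathcal P\ne\emptyset$.

Let $r_t=\|\overline W_t\|$ and $V_t=\overline W_t/r_t$, with $V_t=\widehat W$ if $r_t=0$. By homogeneity,
$$N_t:=\max_{U\in\mathcal V,\ \|U\|\le1}\langle\Theta_t,U\rangle=\langle\Theta_t,V_t\rangle=Lr_t^{L-1}.$$
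Together with (A.8), this gives
$$\sum_j\mu_{j,t}m_j(V_t)\le N_{t+1}-N_t\le\sum_j\mu_{j,t}m_j(V_{t+1}),\qquad c\Lambda_T-C\le N_T\le C\Lambda_T+C.\tag{A.9}$$
The lower bound on $N_T$ uses $U=\widehat W$. Also, the optimality of $U_\kappa$ in (1) implies
$$\min_{j\in\mathcal P}m_j(\overline W_t)/b_j\le r_t/\|U_\kappa\|.\tag{A.10}$$

**Lemma A.4.** *Suppose that $\Lambda_T\to\infty$. Let $\mathcal E_T=\log r_T$ if $L=2$, and $\mathcal E_T=r_T^{L-2}$ if $L>2$. Then $r_T\to\infty$ and $\max_{t\le T}r_t=(1+o(1))r_T$. For every $V\in\mathcal V$ with $\|V\|=1$ and all large $T$,*
$$|V_T-V|^2\le\frac{C}{N_T}\Big(C\mathcal E_T+\sum_{t<T}\sum_{j\in\mathcal P}\mu_{j,t}\big(m_j(V_t)-m_j(V)\big)\Big).\tag{A.11}$$

*Proof.* By (A.9), $r_t^{L-1}\asymp\Lambda_t$ for large $t$. Since $\mu_t$ is bounded, an integral comparison gives
$$\sum_{t<T}\frac{\mu_t}{1+r_t}=O(\mathcal E_T)=o(N_T).$$
The margins of $\overline W_t$ are bounded below, so $m_j(V_t)\ge-C/(1+r_t)$. The first inequality in (A.9) then gives $N_T\ge N_t-o(N_T)$, uniformly in $t\le T$. This proves the statement about $r_T$.

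Euler's identity gives $D_\psi(V,V_T)=L(N_T-\langle\Theta_T,V\rangle)/N_T$. By (A.7), $|V_{t+1}-V_t|\le C/(1+r_t)$. Sum the second inequality in (A.9), subtract (A.8) with $U=V$, and apply (A.1). This yields (A.11). ∎

## B Proof of Theorem 1

Boundedness of the tied margins and the case $\mathcal P=\emptyset$ were settled in Section A.3.

Every $t\ge2n/s$ is $(2n/s)$-covered. By Lemma A.1 and (A.7), $h_{j,t}\asymp e^{-m_j(\overline W_t)}$ at these times. If $\Lambda_T$ were bounded, then $\overline W_t$ would be bounded by (A.9), and so $\mu_t\ge c\eta_t$. This contradicts $\sum_t\eta_t=\infty$. Hence $\Lambda_T\to\infty$.

Let $m_t^*=\min_{j\in\mathcal P}m_j(\overline W_t)$. For large $t$,
$$\mu_{j,t}\le C\mu_t\exp\big(-(m_j(\overline W_t)-m_t^*)\big).$$
By (A.10) with $\kappa=1$, we have $m_t^*\le r_t/\|U_1\|\le r_tm_j(\widehat W)$ for every $j\in\mathcal P$. Since $xe^{-x}\le1$,
$$\sum_j\mu_{j,t}\big(m_j(V_t)-m_j(\widehat W)\big)\le\frac1{r_t}\sum_j\mu_{j,t}\big(m_j(\overline W_t)-m_t^*\big)\le\frac{C\mu_t}{r_t}.$$
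These terms sum to $O(\mathcal E_T)$, so (A.11) gives $|V_T-\widehat W|^2=O(\mathcal E_T/r_T^{L-1})$. Finally, (A.7) gives $\|W_T\|=r_T+O(1)$ and $W_T/\|W_T\|=V_T+O(1/r_T)$. This proves (3). ∎

## C Proofs of the Results for Sampling with Replacement

Write $\tau_t=\log S_t$. Under Assumption 3, set $\kappa=1$ throughout.

### C.1 Proof of Theorem 2

We first show that the norm grows at least as fast as claimed. We then show that pairs with excess margin receive only a finite total update.

**Lemma C.1.** *For every $\varepsilon\in[0,1)$, almost surely, $\Lambda_T\to\infty$ and $\liminf_Tr_T/\tau_T\ge\|U_\kappa\|$.*

*Proof.* Fix $\delta\in(0,1)$. For an integer $q$, let $I_q=\{t:q-1\le\tau_t<q\}$. For large $q$, we have $\sum_{t\in I_q}\eta_t\ge ce^q$ and $\min I_q\ge ce^q$.

Call $q$ *slow* if $r_t\le(1-\delta)q\|U_\kappa\|$ for all $t\in I_q$. By (A.9), a slow $q$ satisfies
$$\sum_{t\in I_q}\mu_t\le Cq^{L-1}.\tag{C.1}$$
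It suffices to show that only finitely many $q$ are slow. Then $\Lambda_T\to\infty$, and Lemma A.4 gives $\liminf r_T/\tau_T\ge(1-\delta)\|U_\kappa\|$.

Under Assumption 3, (A.7), (A.10), and Lemma A.1 give $\mu_t\ge c\eta_te^{-(1-\delta)q}$ throughout a slow $I_q$. This contradicts (C.1) for large $q$.

Under Assumption 2, cut $I_q$ into consecutive blocks of length
$$\ell=\left\lceil\frac{(1-\delta)q}{\kappa\log(1/\beta)}\right\rceil,$$
discarding any remainder. Then $\beta^\ell\le e^{-(1-\delta)q/\kappa}$. If $\kappa<1$, then also $e^{-\chi\ell}\ge ce^{-(1-\delta)q}$.

For a block $[t',t'']$, let $j=(i,l)$ minimize $m_j(\overline W_{t'})/b_j$ over $\mathcal P$, with a fixed rule for ties. This choice is $\mathcal F_{t'}$-measurable. Define
$$X=\begin{cases}\eta_{t''}\,e^{-(1-\delta)q}\,\mathbf 1\{i\text{ is in batch }t''\},&b_j=1,\\ \eta_{t''}\,\mathbf 1\{i\text{ is in batch }t''\text{ and all $\ell$ batches of the block are clean}\},&b_j>1.\end{cases}$$
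If $b_j>1$, then sample $i$ is clean and $\kappa<1$. Thus in both cases
$$0\le X\le\eta_0,\qquad\mathbb E[X\mid\mathcal F_{t'}]\ge c\eta_{t''}e^{-(1-\delta)q}.$$
By monotonicity of the step sizes, these lower bounds sum to at least $ce^{\delta q}/q$ over the blocks. Using $e^{-x}\le1-x/2$ on $[0,1]$ and conditioning block by block, we obtain
$$\mathbb E\exp\Big(-\sum X/\eta_0\Big)\le\exp(-ce^{\delta q}/q).$$
By Markov's inequality and Borel–Cantelli, almost surely $\sum X\ge e^{\delta q/2}$ for all large $q$.

Now let $q$ be large and slow. By (A.10), the pair chosen for a block satisfies $m_j(\overline W_{t'})\le(1-\delta)qb_j$. The iterate moves by at most $\ell\omega_{t'}\le1$ within the block. Whenever $X>0$, Lemma A.1(b) and (A.7) therefore give
$$H_{t''}\ge h_{j,t''}\ge ce^{-(1-\delta)qb_j}.$$
If $b_j=1$, then $\mu_{t''}\ge cX$ because $\|M_{t''}\|_*\le C$. If $b_j>1$ and $X>0$, all batches of the block are clean, so
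$$\|M_{t''}\|_*\le C\beta^\ell+CH_{t''}\le C'H_{t''}.$$
Again $\mu_{t''}\ge cX$. Hence $\sum_{t\in I_q}\mu_t\ge ce^{\delta q/2}$, contradicting (C.1). ∎

**Lemma C.2.** *For every $j\in\mathcal P$ and $\delta>0$,*
$$\sum_{t\ge1}\mu_{j,t}\,\mathbf 1\{m_j(W_t)\ge(1+\delta)b_j\tau_t\}<\infty.\tag{C.2}$$
*This holds almost surely if $\varepsilon>0$, and almost surely on the event in Theorem 2(ii) if $\varepsilon=0$.*

*Proof.* For an integer $Z\ge1$, let $E_{u,Z}$ be the event that batch $u$ is ambiguous and

- $\Delta_u\le Z$, if $\varepsilon>0$;
- $\|M_u\|_*\ge1/Z$, if $\varepsilon=0$.

We claim that for every $\alpha\in(0,1)$,
$$\sup_u\mathbb E\big[\mathbf 1_{E_{u,Z}}\|M_u\|_*^{-\alpha}\big]<\infty.\tag{C.3}$$
This is immediate if $\varepsilon=0$.

Suppose that $\varepsilon>0$. On $E_{u,Z}$, the first ambiguous sample $i$ of the batch has a tied pair $(i,l)$, and
$$|\nabla\ell_i(W_u)|\ge\sigma_{(i,l)}(W_u)|x_i|\ge c_Z.$$
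Condition on $\mathcal F_u$, on the batch, and on all its multipliers except that of this occurrence of $i$. Then $M_u$ is an affine function of one uniform variable, with slope of norm at least $c'_Z$. The conditional probability of $\|M_u\|_*\le x$ is thus at most $C_Zx/\varepsilon$. This proves (C.3).

Let $u=u(t)\le t$ be the last step with an ambiguous batch, and put $g=t-u$. The matrix $\beta^gM_u-M_t$ is a combination of the matrices $A_{j'}$ with $j'\in\mathcal P_{\rm c}$, with coefficients in $[0,h_{j',t}]$. By Lemma A.1(c),
$$\beta^g\|M_u\|_*\le\|M_t\|_*+CH_t\le C'\|M_t\|_*.\tag{C.4}$$

Let $F_t$ be the event in the indicator of (C.2). On $F_t$, we have $\sigma_j(W_t)\le\rho_t:=S_t^{-(1+\delta)b_j}$. Lemma A.1(a) and (C.4) give
$$\lambda_{j,t}\le C\beta^{-g}\rho_t/\|M_u\|_*.\tag{C.5}$$
If $j\in\mathcal P_{\rm a}$, its sample has been absent since step $u$, so $h_{j,t}=\beta^gh_{j,u}$. Lemma A.1(a), (A.3), and (C.4) then give
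$$\lambda_{j,t}\le Ce^{\Omega_g}\rho_t/\|M_u\|_*.\tag{C.6}$$

Choose $\alpha<1/b_j$ with $(1+\delta)b_j\alpha>1$. Since $\lambda_{j,t}\le C$, we have $\lambda_{j,t}\le C\lambda_{j,t}^\alpha$. Under Assumption 2, the $g$ batches after a fixed step $u$ are all clean with probability $e^{-\chi g}$, independently of $\mathcal F_{u+1}$. Summing over $g$ and using (C.3), we obtain
$$\mathbb E\big[\lambda_{j,t}\mathbf 1_{F_t}\mathbf 1_{E_{u(t),Z}}\big]\le C_Z\,\rho_t^\alpha\cdot\begin{cases}\sum_{g\ge0}e^{-\chi g}\beta^{-\alpha g},&j\in\mathcal P_{\rm c},\\[2pt] \sum_{g\ge0}e^{-\chi g+\alpha\Omega_g},&j\in\mathcal P_{\rm a}.\end{cases}$$
Here the indicator is zero if no ambiguous batch has yet occurred, and only $g=0$ contributes if $\chi=\infty$.

The first series converges because $\alpha<\kappa\le\chi/\log(1/\beta)$. The second converges because $\chi>0$ and $\Omega_g=o(g)$. Under Assumption 3, we have $g<2n/s$, so (C.3) and (C.5) bound the same expectation by $C_Z\rho_t^\alpha$ directly.

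Since $(1+\delta)b_j\alpha>1$, the series $\sum_t\eta_t\rho_t^\alpha$ converges. Hence, almost surely,
$$\sum_t\mu_{j,t}\mathbf 1_{F_t}\mathbf 1_{E_{u(t),Z}}<\infty\quad\text{for every }Z.$$
Finally, $u(t)\to\infty$ almost surely. For some $Z$, the event $E_{u(t),Z}$ therefore holds for all large $t$. This follows from Lemma A.3 if $\varepsilon>0$, and from the event in Theorem 2(ii) if $\varepsilon=0$. ∎

*Proof of Theorem 2.* Part (iii) follows from Lemma A.3, Lemma C.1, and (A.7). For (i) and (ii), fix a trajectory on which these hold and on which (C.2) holds for all $j\in\mathcal P$ and all rational $\delta>0$. Let $V=U_\kappa/\|U_\kappa\|$.

*Direction.* If $t$ is large and $m_j(W_t)<(1+\delta)b_j\tau_t$, then (A.7) and Lemma C.1 give
$$m_j(V_t)\le\frac{(1+\delta)b_j\tau_t+C}{r_t}\le\frac{(1+2\delta)b_j}{\|U_\kappa\|}\le(1+2\delta)m_j(V).$$
By (C.2), all other terms of the double sum in (A.11) have finite total weight. That sum is therefore at most $C\delta\Lambda_T+O(1)$, with $C$ independent of $\delta$. Hence $\limsup_T|V_T-V|^2\le C\delta$, and so $V_T\to V$.

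*Norm.* Call $t$ *fast* if $r_t\ge(1+2\delta)\tau_t\|U_\kappa\|$. Since $V_t\to V$, at every large fast time all $j\in\mathcal P$ satisfy $m_j(W_t)\ge(1+\delta)b_j\tau_t$. By (C.2), the sum of $\mu_t$ over fast times is finite.

As $\Lambda_T\to\infty$, infinitely many times are not fast. Let $t$ be the last such time up to $T$. Then (A.9) gives $N_T\le N_t+O(1)$, so
$$\limsup_Tr_T/\tau_T\le(1+2\delta)\|U_\kappa\|.$$
Together with Lemma C.1, this gives $r_T/\tau_T\to\|U_\kappa\|$. Thus $\overline W_T/\tau_T\to U_\kappa$, and (5) follows from (A.7). ∎

### C.2 Proof of Corollary 1

We have $\kappa=1$ exactly when $\beta\ge(1-p_{\rm amb})^s$. If $\mathcal P_{\rm a}=\emptyset$, then $U_\kappa=U_1/\kappa$. Theorem 2(i) therefore gives (a).

For (b), suppose that $\kappa<1$ and $U_\kappa=\theta U_1$ for some $\theta>0$. Deleting the clean constraints changes $U_1$, so one of them is active at $U_1$. Hence $\theta\ge1/\kappa$. Since $U_1/\kappa$ is feasible in (1), optimality gives $\theta=1/\kappa$.

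All constraints in $\mathcal P_{\rm a}$ are then slack at $U_\kappa$, so deleting them leaves $U_\kappa$ optimal. After rescaling by $\kappa$, this shows that deleting them leaves $U_1$ optimal, a contradiction. ∎

### C.3 Proof of Theorem 3

By orthogonality, the ambiguous samples are exactly those with inputs in $\mathcal X$. We show that the event in Theorem 2(ii) has probability one.

Fix $x\in\mathcal X$ and write $Y=Y_x$. Let $P$ be the orthogonal projection of $\mathbb R^k$ onto the zero-sum vectors supported on $Y$. Set $z_t=PW_tx$ and $w_0=(1-\beta)/s$. The main task is to prove that $z_t\to0$. Since $W_{t+1}=W_t+\eta_td_t/2$,
$$|z_{t+1}|^2\le|z_t|^2+\eta_t\zeta_t+\eta_t^2,\qquad\zeta_t:=\langle z_t,d_tx\rangle.\tag{C.7}$$

Fix $\vartheta,Z>0$. For a window length $K$, put $t'=t-K+1$ and
$$\mathcal A_t=\{|z_{t'}|\ge\vartheta,\ \Delta_{t'}\le Z\}\in\mathcal F_{t'}.$$
Let $\widetilde M$ be the momentum formed from batches $t',\dots,t$ only, with all gradients evaluated at $W_{t'}$. Let $\widetilde d=-\widetilde M/|\widetilde M|$. Sample gradients are bounded and Lipschitz, so
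$$|M_t-\widetilde M|\le C(\beta^K+K\eta_{t'}).\tag{C.8}$$

**Step 1: the frozen drift is negative.** Condition on $\mathcal F_{t'}$, on which slots of the window hold the input $x$, and on the samples in all other slots. The labels in the $x$-slots are then independent and uniform on $Y$. A slot in batch $u$ has weight $w=w_0\beta^{t-u}$. With sums over the $x$-slots, whose labels we denote by $y$,
$$-\widetilde M=(\pi-\nu)x^\top+R,\qquad\pi=\sum wPe_y,\qquad\nu=\Big(\sum w\Big)P\sigma(W_{t'}x).$$
The matrix $R$ does not depend on these labels, and $PRx=0$. Writing $z=z_{t'}$, we get
$$\langle z,\widetilde dx\rangle=\frac1{|Y|}\sum_{\{y,y'\}\subset Y}(z_y-z_{y'})\,\frac{(\pi_y-\pi_{y'})-(\nu_y-\nu_{y'})}{|\widetilde M|}.\tag{C.9}$$

Order each pair of labels so that $z_y\ge z_{y'}$. Then $b:=\nu_y-\nu_{y'}\ge0$. Let $X=\pi_y-\pi_{y'}$, and let $Q$ be the norm of the component of $\widetilde M$ orthogonal to $(e_y-e_{y'})x^\top$. The fraction in (C.9) equals $\phi(X-b)$, where
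$$\phi(v)=\frac{v}{\sqrt{v^2/2+Q^2}}.$$

Exchanging the labels $y$ and $y'$ in all $x$-slots preserves their law, preserves $Q$, and changes the sign of $X$. The function $\phi$ is odd and nondecreasing. For $Q>0$, its derivative is at least $cQ^2$ on the bounded range of interest. Hence
$$\mathbb E\,\phi(X-b)=-\tfrac12\mathbb E[\phi(X+b)-\phi(X-b)]\le-cb\,\mathbb EQ^2\le0.$$

Suppose now that $\mathcal A_t$ holds and that batch $t$ contains $x$. Take $y$ and $y'$ to be the labels in $Y$ with the largest and smallest coordinates of $z$. Then $z_y-z_{y'}\ge\vartheta/\sqrt{|Y|}$ and $\sigma(W_{t'}x)_y\ge c_Z$, so $b$ is bounded below by a positive constant. For a third label $y''\in Y$,
$$\mathbb EQ^2\ge\mathbb E(\pi_{y''}-\nu_{y''})^2\ge\operatorname{Var}(\pi_{y''})\ge w_0^2\,\frac{|Y|-1}{|Y|^2}.$$
Batch $t$ contains $x$ with a fixed positive probability. Thus there is $c_0>0$, independent of $K$ and $t$, such that
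$$\mathbb E[\langle z_{t'},\widetilde dx\rangle\mid\mathcal F_{t'}]\le-2c_0\quad\text{on }\mathcal A_t.\tag{C.10}$$

**Step 2: freezing changes the drift little.** Fix $\delta>0$. Choose integers $D$ and $J$ with $\beta^D\le1/3$ and $(1-1/|Y|)^J\le\delta$. Choose $K_1$ so that, with probability at least $1-\delta$, at least $J$ of the batches $t,t-D,t-2D,\dots$ among the last $K_1$ contain $x$. Let $K\ge K_1$.

On that event, select one $x$-slot in each of $J$ such batches, and condition on everything except the labels of these slots. For a fixed $y\in Y$, the coordinate $(-\widetilde Mx)_y$ is a constant plus the total weight of the selected slots with label $y$.

Successive selected weights decrease by a factor of at least three. Distinct subset sums therefore differ by at least $w_0\beta^{K_1}/2$. Each subset has probability at most $\delta$, so
$$\mathbb P\big(|\widetilde M|<w_0\beta^{K_1}/4\ \big|\ \mathcal F_{t'}\big)\le2\delta.$$

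We have $|d_t-\widetilde d|\le2|M_t-\widetilde M|/|\widetilde M|$ when $\widetilde M\ne0$. Also $|z_t-z_{t'}|\le K\eta_{t'}$, and $|z_{t'}|\le Z$ on $\mathcal A_t$. Choose first $\delta$ small and then $K$ large. By (C.8) and (C.10), for all large $t$,
$$\mathbb E[\zeta_t\mid\mathcal F_{t'}]\le-c_0\quad\text{on }\mathcal A_t.$$

**Step 3: the tied scores equalize.** Apply Lemma A.2 to the bounded variables $(\zeta_t+c_0)\mathbf 1_{\mathcal A_t}$, with $\delta=c_0/4$. Work on the event $\sup_t\Delta_t\le Z$.

For large $t$, the inequality $|z_t|\ge2\vartheta$ implies $\mathcal A_t$. By (C.7), over any run $[t,T]$ of such times, $|z|^2$ increases by at most
$$o(1)-\frac{c_0}{2}\sum_{u=t}^T\eta_u,$$
where the $o(1)$ term tends to zero as $t\to\infty$, uniformly in $T$. Every run is therefore finite, and $\limsup_t|z_t|\le2\vartheta$. Since $\vartheta$ and $Z$ are arbitrary, Lemma A.3 gives $z_t\to0$ almost surely.

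**Step 4: there is no cancellation.** It follows that $\sigma(W_tx)_y\le1/|Y|+o(1)$ for every $y\in Y$. If batch $t$ contains $(x,y)$, then
$$|M_t|\ge(-M_tx)_y\ge\frac{1-\beta}{s}-(1-\beta)\sum_{u\le t}\beta^{t-u}\sigma(W_ux)_y\ge\frac{1-\beta}{s}-\frac1{|Y|}-o(1).$$
The right-hand side has a positive limit because $|Y|>s/(1-\beta)$. This holds for each of the finitely many $x\in\mathcal X$. Theorem 2(ii) now gives (5) almost surely. ∎
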